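\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Price of Linearity in Binary Error Correcting Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error multicast over a network with min-cut $C$ and $n$-bit packets, in which up to $\delta Cn/2$ bits may be flipped anywhere. Suppose that at most $\kappa C$ edges lie upstream of any one sink. The {\it GV-type} codes of Wang, Jaggi and Li, whose internal nodes are linear, then give up roughly a fraction $\delta\log\kappa$ of the min-cut. We ask whether better linear operations can avoid this loss, and show that in the worst case over networks they cannot. For large $\kappa$, the smallest linear capacity of such a network, as a fraction of the min-cut, is $\max\{0,1-\delta\log\kappa\}$ up to an additive $O(\log\log\kappa/\log\kappa)$. The converse holds for every packet length and all binary linear maps at the internal nodes, even if they are tailored to the topology, and it places no restriction on the source encoder or the sink decoders. With nonlinear internal nodes, in contrast, the Zyablov rate is achievable on every network for every $\delta<1/2$. In particular, there are networks and noise levels for which linear network codes cannot convey a single bit, while nonlinear ones come arbitrarily close to the min-cut.
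\end{abstract}

\section{Introduction}
Alice has a message for several receivers, and the network between them flips bits. She knows a bound on the total number of flips, but not where they will fall.

Wang, Jaggi and Li~\cite{WJL} proposed that the internal nodes do nothing but linear network coding, and that all errors be corrected at the receivers. If a fraction $p$ of the bits on $E$ edges may be flipped, their Gilbert-Varshamov-type (GV-type) codes achieve a fraction $1-\frac{E}{C}H(2p)$ of the min-cut $C$. For a fixed {\it number} of flips this guarantee deteriorates as the network grows, and eventually vanishes. However, it makes no attempt to choose the linear operations well. Is the deterioration caused by a careless choice of these operations, or by linearity itself? Two lines of prior work bear on this question without answering it.

One, converses for this model are given in~\cite{WJL}, and by Wang and Jaggi~\cite{WJ}. They concern scalar codes over $\F_{2^m}$ in which any $C$ columns of the impulse response matrix are independent, so that errors on different edges have different effects. A designer may want the opposite. Indeed, with a single sink, plain forwarding removes all dependence on $E$ (see Section~\ref{sec:toy}). Moreover, even for the codes that it covers, the Hamming-type bound of~\cite{WJL} accounts for only about half of the rate loss of the GV-type codes.

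Two, when errors are counted in whole packets and all edges are alike, linear network coding with an outer rank-metric code~\cite{SKK} meets the cut-set bound. Nonlinear operations are known to help when the adversary controls nodes~\cite{KTT}, when links have unequal capacities~\cite{KHEA}, and when only a prescribed subset of the edges is vulnerable. In the last setting Beemer, K{\i}l{\i}\c{c} and Ravagnani~\cite{BKR} give networks whose linear capacity is zero. The model of~\cite{WJL} has none of these three features.

In this work we show that linearity itself is to blame. We construct multicast networks on which {\it every} linear network code suffers asymptotically the whole rate loss of the GV-type codes, including its leading constant. Here $E$ counts the edges upstream of a sink, as it does in the single-sink analysis of~\cite{WJL}, and the asymptotics are in $E/C$. This determines the worst-case capacity of linear network coding under bit-flips, up to a term that vanishes as $E/C$ grows (Theorem~\ref{thm:main}). For comparison, we give a nonlinear scheme whose rate does not depend on $E$ (Theorem~\ref{thm:nonlinear}).

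Our main tool is a bound on diameters in the {\it transform metric} of~\cite{WJL}. The networks iterate a graph of Zosin and Khuller~\cite{ZK}, which Chekuri, Fragouli and Soljanin~\cite{CFS} used to separate coding from routing in the absence of noise. In each stage, a linear code must either lose rank or let a few ``core'' edges influence many disjoint subnetworks. We exploit the cores twice. Sparse flips on them generate almost as much entropy per flip as counting allows, so that a {\it typical} signal can be cancelled cheaply. Dense flips on them then make {\it any} signal look typical to all the subnetworks at once. The second step is what removes the usual factor of two between Hamming-type and GV-type bounds.

\section{Model}
\subsection{Network model}
A network $\calG$ is a directed acyclic multigraph with one source and a set $\calT$ of sinks. Every edge carries one packet of $n$ bits (our $n$ is the product $mn$ of~\cite{WJL}). We write $C\geq1$ for the smallest min-cut from the source to a sink.

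An edge is {\it upstream} of a sink if it lies on a directed path that ends there. Flips on other edges cannot affect that sink. We let $E$ be the largest number of edges upstream of any one sink, and call $\calG$ a {\it $\kappa$-network} if $E\leq\kappa C$.

\subsection{Code model}
Logarithms are binary. We write $H(\cdot)$ for the binary entropy function, $\Ent(\cdot)$ for the entropy of a random variable, $|\cdot|$ for Hamming weight, and $x_+$ for $\max\{0,x\}$.

\noindent{\bf Source and sinks:} The source maps its message to its outgoing packets by an arbitrary function. Each sink decodes by an arbitrary function of its incoming packets.

\noindent{\bf Internal nodes:} Each packet leaving an internal node is a function of the packets entering it. The code is {\it linear} if all these functions are linear over $\F_2$. This includes scalar and vector linear codes over every $\F_{2^m}$, and allows mixing across all positions of a packet. The whole code may depend on $\calG$ and is known to all parties.

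\noindent{\bf Noise:} A code {\it corrects $\tau$ flips} if every sink decodes correctly, for every message and every pattern of at most $\tau$ bit-flips in the whole network. At {\it noise level} $\delta>0$ we take $\tau=\lfloor\delta Cn/2\rfloor$. In the notation of~\cite{WJL}, $\delta=2pE/C$.

\noindent{\bf Performance of code:} The {\it rate} is the logarithm of the number of messages, divided by $Cn$. The {\it capacity} $R(\calG,\delta)$ is the limit superior, as $n\to\infty$, of the largest rate of a code that corrects $\lfloor\delta Cn/2\rfloor$ flips. The {\it linear capacity} $\Rlin(\calG,\delta)$ is defined in the same way using linear codes only.

\subsection{Toy Example}\label{sec:toy}
Let $C$ disjoint paths, each with $\kappa$ edges, join the source to one sink.

\noindent{\it Benchmark 1:} The GV-type codes of~\cite{WJL} guarantee the rate $1-\kappa H(\delta/\kappa)$. For large $\kappa$ this reaches zero near $\delta=1/\log\kappa$.

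\noindent{\it Benchmark 2:} Let every node forward its packet. This is a linear code in which each flip changes just one received bit. A classical GV code of length $Cn$ therefore achieves the rate $1-H(\delta)$ for all $\delta<1/2$, whatever $\kappa$ is. By routing along edge-disjoint paths, the same is true of every network with one sink.

\noindent{\it Our networks:} A converse for all linear codes must thus use several sinks. Let the source feed $k+s$ relays, where $s\gg k\gg1$, and attach a node with one output to every set of $k+1$ relays. A sink selects a {\it core} of $k$ relays, and listens to the $s$ nodes whose sets contain the core. A node's output must serve all $k+1$ possible cores. If the node forwards one input, then for most of its sinks it merely repeats a core packet. If it mixes its inputs, it passes on the errors of the core. Section~\ref{sec:upper} iterates this dilemma.

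\section{Transform Metric}\label{sec:metric}
We use the metric of~\cite{WJL} with all the bits arranged in one column, since our codes need not treat the symbols of a packet separately. As noted in~\cite{WJ}, it is a coset weight.

\begin{definition}
For a binary matrix $B$ and a vector $y$ in its column space, let $\|y\|_B=\min\{|z|:Bz=y\}$. The transform distance between $y$ and $y'$ is $\|y-y'\|_B$.
\end{definition}

Our first claim turns a random vector of high entropy and low weight into a bound on the average weight of every large coset.

\begin{claim}\label{cl:coset}
Let $V$ be spanned by some of the columns of $B$, and let $W$ be a random vector in $V$. Let $X'$ be uniform on a subspace $V'\subseteq V$. Then for every $y\in V$,
\[
\Ex\|y+X'\|_B\leq \Ex\|W\|_B+\sqrt{\dim V\,(\dim V-\Ent(W))}+\dim V-\dim V'.
\]
\end{claim}
\noindent{\it Proof:}
Choose a basis of $V$ that consists of columns of $B$. Changing one coordinate in this basis changes $\|\cdot\|_B$ by at most one. By Marton's inequality~\cite{Marton}, a distribution on $\{0,1\}^D$ with entropy $D-F$ can be coupled to the uniform distribution so that the expected Hamming distance is at most $\sqrt{DF}$. Hence the first two terms on the right bound the mean of $\|\cdot\|_B$ over $V$.

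Some $\dim V-\dim V'$ of the basis vectors span a complement of $V'$. Let $X''$ be uniform on this complement and independent of $X'$. Then $y+X'+X''$ is uniform on $V$, and $\|X''\|_B\leq\dim V-\dim V'$. The triangle inequality completes the proof.
\hfill$\Box$

\medskip
Our second claim says that flips which are seen through many independent channels generate much entropy per flip. The proof uses successive cancellation and Bhattacharyya parameters, as in the analysis of polar codes~\cite{Arikan}.

\begin{claim}\label{cl:gain}
Let $\Lambda\geq5$ and $\theta=2^{-\Lambda-2}$. Let $W_1,\dots,W_s$ be independent random binary vectors, and let $A_1,\dots,A_s$ be binary matrices of matching heights, each with $u$ columns. There is a random $N\in\F_2^u$, independent of $(W_j)_j$, for which $W=(W_j+A_jN)_{j=1}^s$ satisfies
\[
\Ent(W)-\sum_j\Ent(W_j)\;\geq\;\Lambda\,\Ex|N|\;\geq\;\frac{\Lambda\theta}{s}\Big(\sum_j\big(\rank A_j-\Ent(W_j)\big)-\Lambda u\Big).
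\]
\end{claim}
\noindent{\it Proof:}
Let $A_j(i)$ be the $i$th column of $A_j$. Consider the channel $P_{j,i}$ that maps a bit $\xi$ to the class of $W_j+\xi A_j(i)$ modulo the span of $A_j(i+1),\dots,A_j(u)$. Let $c_{j,i}\in[0,1]$ be its mutual information under a uniform input. If $X$ is uniform on $\F_2^u$ and independent of $W_j$, then $c_{j,i}=I(X_i;W_j+A_jX\mid X_{<i})$. By the chain rule,
\[
\sum_i c_{j,i}=\Ent(W_j+A_jX)-\Ent(W_j)\geq\rank A_j-\Ent(W_j).
\]
Let $J=\{i:\sum_jc_{j,i}\geq\Lambda\}$. Let the bits $N_i$ be independent Bernoulli$(\theta)$ for $i\in J$, and zero otherwise. Since $\sum_{i,j}c_{j,i}\leq s|J|+\Lambda u$ and $\Ex|N|=\theta|J|$, the second inequality of the claim follows.

For the first we use the standard bounds $4p(1-p)\leq H(p)\leq2\sqrt{p(1-p)}$. Put $\beta_{j,i}=\sum_o\sqrt{P_{j,i}(o|0)P_{j,i}(o|1)}$. If $p$ denotes the posterior probability that a uniform input is $1$, then
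\[
\beta_{j,i}^2=\big(\Ex\,2\sqrt{p(1-p)}\big)^2\leq\Ex\,4p(1-p)\leq\Ex H(p)=1-c_{j,i}.
\]
So for $i\in J$ we have $\prod_j\beta_{j,i}\leq e^{-\Lambda/2}\leq\sqrt\theta$.

From $W$ and $N_{<i}$ one can compute the outputs of $P_{1,i},\dots,P_{s,i}$ on the common input $N_i$: subtract the earlier columns and reduce modulo the later ones. These outputs are independent given $N_i$. Applying the upper bound on $H$ to the posterior of $N_i$ given these outputs, we get, for $i\in J$,
\[
\Ent(N_i\mid W,N_{<i})\leq2\sqrt{\theta(1-\theta)}\prod_j\beta_{j,i}\leq2\theta.
\]
Thus $\Ent(W)-\sum_j\Ent(W_j)=I(N;W)\geq|J|(H(\theta)-2\theta)\geq\Lambda\theta|J|$.
\hfill$\Box$

\section{Main results}
Subsection~\ref{sec:upper} contains the converse for all linear codes, which is the bulk of the work. In Subsection~\ref{sec:lower} we combine it with the GV-type codes to obtain the worst-case linear capacity, and then show what nonlinear nodes can achieve. Subsection~\ref{sec:scale} compares the two and records how large our networks are.

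\subsection{Upper bound for linear codes}\label{sec:upper}
\noindent{\it Network design:} Fix an integer $\Lambda\geq9$, and put
\[
k=\Lambda^4,\qquad s=\Lambda^9,\qquad K=2^{\Lambda+2}\Lambda^9,\qquad L=1+k(K+1).
\]
A {\it core} is a $k$-subset of $\{1,\dots,k+s\}$, and a {\it label} is a $(k+1)$-subset. The network $\calG_\Lambda$ consists of the following.
\begin{itemize}
\item For $0\leq d\leq L$, every sequence $\alpha$ of $d$ labels is a node, called a {\it hub} of depth $d$. The empty sequence is the source.
\item Each hub $\alpha$ of depth $d<L$ has {\it relays} $(\alpha,1),\dots,(\alpha,k+s)$. A bundle of $s^{L-d-1}$ parallel edges leads from $\alpha$ to each relay $(\alpha,i)$. A bundle of the same size leads from $(\alpha,i)$ to the hub $\alpha\pi$, for each label $\pi$ that contains $i$.
\item Each hub of depth $L$ has a single outgoing edge, its {\it port edge}, which leads to a node of its own, its {\it port}.
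\item Every sequence $(Q_1,\dots,Q_L)$ of cores is a sink. It receives one edge from the port of each hub $\pi_1\cdots\pi_L$ that has $\pi_d\supset Q_d$ for all $d$.
\end{itemize}

\begin{theorem}\label{thm:upper}
The network $\calG_\Lambda$ has $E\leq2^{\Lambda+3}\Lambda^{17}C$. Consider any linear code on it, of any packet length $n$, that corrects $\tau$ flips, and put $x=2\tau(\Lambda-3)/(Cn)$. If $x\geq1$, the code has only one message. If $x<1$, its rate is at most $1-x+\Lambda^{-9}$.
\end{theorem}
\noindent{\it Proof:}
Each sink $(Q_1,\dots,Q_L)$ has $s^L$ incoming edges. It also admits a flow of that value: a hub $\alpha$ of depth $d$ that holds $s^{L-d}$ units sends $s^{L-d-1}$ of them through each relay $(\alpha,j)$ with $j\notin Q_{d+1}$, on to the hub $\alpha(Q_{d+1}\cup\{j\})$. So $C=s^L$. Exactly $s^d$ hubs of depth $d$ can reach the sink, so the number of its upstream edges between depths $d$ and $d+1$ is
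\[
s^d\big((k+s)+s(k+1)\big)s^{L-d-1}\leq(k+3)C.
\]
Hence $E/C\leq(k+3)L+2\leq2k^2K=2^{\Lambda+3}\Lambda^{17}$. Now fix a linear code.

\smallskip
\noindent{\it Step 1: Views.}
A {\it view} of depth $d$ is a tuple $v=(\alpha;Q_{d+1},\dots,Q_L)$ consisting of a hub of depth $d$ and $L-d$ cores. Its {\it content} is the list of packets delivered by the port edges of the hubs $\alpha\pi_{d+1}\cdots\pi_L$ that have $\pi_i\supset Q_i$ for all $i>d$. This is a vector of $w_d=s^{L-d}n$ bits. The views of depth $0$ correspond to the sinks. We never flip bits on edges that enter a sink, so the content of such a view determines what its sink receives.

For $d<L$, the view $v$ has the $s$ {\it children}
\[
v_j=\big(\alpha(Q_{d+1}\cup\{j\});Q_{d+2},\dots,Q_L\big),\qquad j\notin Q_{d+1}.
\]
The content of $v$ is the concatenation of their contents. We write $\avg$ for the average over a uniform view $v$ of a given depth and, where it appears, a uniform $j\notin Q_{d+1}$. The map $(Q,j)\mapsto(Q\cup\{j\},j)$ is a bijection onto the pairs $(\pi,j)$ with $j\in\pi$. This gives the symmetry on which the proof rests:
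\begin{equation}\label{eq:sym}
\text{$v_j$ is a uniform view of depth $d+1$, and given $v_j$, the index $j$ is uniform in the last label of its hub.}
\end{equation}

Let $B_v$ be the matrix that maps flips on the edges downstream of $\alpha$ to the resulting change in the content of $v$. We abbreviate $\|\cdot\|_{B_v}$ to $\|\cdot\|_v$. Flips downstream of one child's hub do not affect the other children, so
\begin{equation}\label{eq:subadd}
\|(y_j)_j\|_v\leq\sum_j\|y_j\|_{v_j}.
\end{equation}
Let $U_v$ be the span of those columns of $B_v$ that belong to edges leaving $\alpha$. Every path from the source to the port edges of $v$ passes through $\alpha$. Therefore a change of message, or a flip upstream of $\alpha$, changes the content of $v$ by an element of $U_v$. In particular $U_v\subseteq\bigoplus_jU_{v_j}$. So the numbers
\[
D_d=\avg\,\dim U_v/w_d\qquad(v\text{ of depth }d)
\]
satisfy $0\leq D_0\leq\dots\leq D_L\leq1$. The interval $[1,L]$ splits into $k$ intervals of length $K+1$. One of them, say $[a,b]$, has
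\begin{equation}\label{eq:window}
a\geq1,\qquad b=a+K+1,\qquad D_b-D_a\leq1/k.
\end{equation}

For a view $v$ of depth $d\leq b$, define $V_v=U_v$ if $d=b$, and $V_v=\bigoplus_jV_{v_j}$ if $d<b$. Then $V_v$ contains $U_v$, it is spanned by columns of $B_v$, and $\avg\,\dim V_v=D_bw_d$.

\smallskip
\noindent{\it Step 2: The core has almost full rank in an average child.}
Let $a\leq d<b$. The {\it core bits} of a view $v$ of depth $d$ are the $kw_{d+1}$ bits on the bundles from $\alpha$ to the relays $(\alpha,i)$ with $i\in Q_{d+1}$. Let $A_{v,j}$ map flips of these bits to the change in the content of $v_j$. Its column space lies in $U_{v_j}\subseteq V_{v_j}$. We show that
\begin{equation}\label{eq:rank}
\avg\,\rank A_{v,j}\geq(D_b-2/k)\,w_{d+1}.
\end{equation}

Fix a view $v'$ of depth $d+1$, with hub $\alpha\pi$. For $i\in\pi$, let $S_i$ be the space of changes in the content of $v'$ caused by flips on the bundle from $\alpha$ to $(\alpha,i)$. These spaces depend only on $v'$, and not on which of its parents is being considered. Put $r(v')=\dim\sum_{i\in\pi}S_i$. The other bundles leaving $\alpha$ do not reach $\alpha\pi$. Hence $\dim U_v\leq\sum_jr(v_j)$ for every $v$, and by~\eqref{eq:window},
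\[
\avg\,r(v_j)\geq D_dw_{d+1}\geq(D_b-1/k)w_{d+1}.
\]
Choose a basis of $\sum_{i\in\pi}S_i$ in which each vector is taken from one of the $S_i$. Omitting a uniformly chosen $S_j$ loses on average a fraction $1/(k+1)$ of this basis, and so fewer than $w_{d+1}/k$ dimensions. If $v_j=v'$, the column space of $A_{v,j}$ is $\sum_{i\in\pi\setminus\{j\}}S_i$. Thus~\eqref{eq:rank} follows from~\eqref{eq:sym}.

\smallskip
\noindent{\it Step 3: Sparse flips almost fill the space.}
For $d=b,b-1,\dots,a+1$ and each view $v$ of depth $d$, we construct a random vector $W_v\in V_v$ such that
\begin{equation}\label{eq:cost}
\Lambda\,\Ex\|W_v\|_v\leq\Ent(W_v).
\end{equation}
At depth $b$ take $W_v=0$. At a smaller depth, take the vectors $W_{v_j}$ to be independent, and apply Claim~\ref{cl:gain} to them and the matrices $A_{v,j}$, with $u=kw_{d+1}$. Let $W_v=(W_{v_j}+A_{v,j}N)_j$ be the result. By~\eqref{eq:subadd}, $\|W_v\|_v\leq|N|+\sum_j\|W_{v_j}\|_{v_j}$. So the first inequality of the claim preserves~\eqref{eq:cost}.

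Put $h_d=\avg\,\Ent(W_v)/w_d$ for $v$ of depth $d$. We average the conclusion of the claim over $v$, divide by $w_d=sw_{d+1}$, and use~\eqref{eq:sym} and~\eqref{eq:rank}. This gives
\[
h_d\geq h_{d+1}+\frac{\Lambda\theta}{s}\Big(D_b-\frac2k-h_{d+1}-\frac{\Lambda k}{s}\Big).
\]
Our parameters satisfy $\Lambda k/s=1/k$ and $\Lambda\theta/s=\Lambda/K$. Hence
\[
D_b-3/k-h_d\leq(1-\Lambda/K)(D_b-3/k-h_{d+1}).
\]
We apply this $K$ times, starting from $h_b=0$. Since $e^{-\Lambda}\leq\Lambda^{-4}$ for $\Lambda\geq9$, we obtain
\begin{equation}\label{eq:fill}
D_b-h_{a+1}\leq3/k+e^{-\Lambda}\leq4/k.
\end{equation}

\smallskip
\noindent{\it Step 4: From typical vectors to all vectors.}
For a view $v$ of depth $a$, let $\Delta_v=\max_{y\in U_v}\|y\|_v$ be the diameter of $U_v$ in the transform metric. Write $w=w_{a+1}$. Take any $y=(y_j)_j\in U_v$, and let $N$ be a {\it uniform} pattern of flips on the $kw$ core bits of $v$. By the triangle inequality and~\eqref{eq:subadd},
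\[
\|y\|_v\leq kw+\sum_j\Ex\|y_j+A_{v,j}N\|_{v_j}.
\]
The vectors $A_{v,j}N$ are dependent, but only their marginals matter here, and each is uniform on the column space of its matrix. We may therefore apply Claim~\ref{cl:coset} to each term, with $V=V_{v_j}$ and $W=W_{v_j}$. Using~\eqref{eq:cost} and $\Ent(W_{v_j})\leq\dim V_{v_j}\leq w$, we get a bound that does not depend on $y$:
\[
\Delta_v\leq kw+\sum_j\Big(\frac{w}{\Lambda}+\sqrt{w\big(\dim V_{v_j}-\Ent(W_{v_j})\big)}+\dim V_{v_j}-\rank A_{v,j}\Big).
\]
Now average over $v$ and divide by $w_a=sw$. By~\eqref{eq:rank}, \eqref{eq:fill} and the concavity of the square root,
\begin{equation}\label{eq:diam}
\frac{\avg\,\Delta_v}{w_a}\leq\frac ks+\frac1\Lambda+\frac{2}{\sqrt k}+\frac2k\leq\frac1\Lambda+\frac3{\Lambda^2}\leq\frac1{\Lambda-3}.
\end{equation}

\smallskip
\noindent{\it Step 5: Counting messages.}
The view of each sink has $s^a$ descendants of depth $a$. By~\eqref{eq:sym} and~\eqref{eq:diam}, there is a sink for which the mean of $\Delta_v$ over these descendants is at most $w_a/(\Lambda-3)$. Call {\it cheap} the $g=\lfloor s^a\min\{1,x\}\rfloor$ of them that have the smallest $\Delta_v$. Their diameters sum to at most $gw_a/(\Lambda-3)\leq2\tau$.

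Suppose that, without noise, two messages give the same contents in all the descendants that are not cheap. In each cheap descendant $v$ their contents differ by an element of $U_v$. So the entire difference can be produced by at most $2\tau$ flips. Split these into two sets of at most $\tau$ flips, and apply one set to each message. By linearity the sink receives the same packets in both cases, so the two messages must be equal. Hence there are at most $2^{(s^a-g)w_a}$ messages. For $x\geq1$ this number is $1$. For $x<1$ the rate is at most $1-g/s^a\leq1-x+1/s$, because $a\geq1$.
\hfill$\Box$

\subsection{Achievable rates}\label{sec:lower}
\subsubsection{Linear internal nodes}
Theorem~\ref{thm:upper} meets the GV-type bound asymptotically.

\begin{theorem}\label{thm:main}
As $\kappa\to\infty$, uniformly in $\delta>0$,
\[
\inf_{\kappa\text{-networks }\calG}\Rlin(\calG,\delta)=(1-\delta\log\kappa)_++O\Big(\frac{\log\log\kappa}{\log\kappa}\Big).
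\]
Moreover, the supremum of the noise levels at which every $\kappa$-network has positive linear capacity is $(1+o(1))/\log\kappa$.
\end{theorem}
\noindent{\it Proof:}
The lower bound is the coherent construction of~\cite{WJL}, which we restate for several sinks. Fix $m$ with $2^m>|\calT|$, and let $m$ divide $n$. There is a linear network code over $\F_{2^m}$ that, without noise, delivers any $C$ source packets to every sink~\cite{JSC}. Let $\delta\leq1$ and $\lambda=\delta/\kappa$. The number of patterns of at most $\delta Cn$ flips upstream of a given sink is at most
\[
\lambda^{-\delta Cn}(1+\lambda)^{\kappa Cn}\leq(e\kappa/\delta)^{\delta Cn}.
\]
So each of the $2^{Cn}$ source words can be confused, at some sink, with at most $|\calT|(e\kappa/\delta)^{\delta Cn}$ words. Choosing codewords greedily gives
\begin{equation}\label{eq:gv}
\Rlin(\calG,\delta)\geq1-\delta\log\kappa-\delta\log(e/\delta).
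\end{equation}
For $\delta\leq1/\log\kappa$ the last term is $O(\log\log\kappa/\log\kappa)$. For larger $\delta$ the required lower bound is trivial.

For the upper bound, take the largest $\Lambda$ with $2^{\Lambda+3}\Lambda^{17}\leq\kappa$. Then $\calG_\Lambda$ is a $\kappa$-network, and $\Lambda-3=(1-\epsilon)\log\kappa$ with $0<\epsilon=O(\log\log\kappa/\log\kappa)$. By Theorem~\ref{thm:upper},
\[
\Rlin(\calG_\Lambda,\delta)\leq\big(1-(1-\epsilon)\delta\log\kappa\big)_++\Lambda^{-9}\leq(1-\delta\log\kappa)_++\epsilon+\Lambda^{-9}.
\]
The same theorem gives $\Rlin(\calG_\Lambda,\delta)=0$ for $\delta>1/(\Lambda-3)$. Together with~\eqref{eq:gv}, this proves the last statement.
\hfill$\Box$

\medskip
\subsubsection{Nonlinear internal nodes}
The second benchmark in~\cite{WJL} decodes an inner code on every link, and corrects the links that fail with a rank-metric code. Its rate is already independent of $E$, and is positive for $\delta<1/4$. We double this range by letting each node discard a part of each packet, in proportion to the noise that it observes. The accounting is that of Forney's generalized minimum distance decoding~\cite{Forney}, and the outer code is that of~\cite{SKK}.

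\begin{theorem}\label{thm:nonlinear}
For every network $\calG$ and all $0<\delta<\rho<1/2$,
\[
R(\calG,\delta)\geq(1-H(\rho))(1-\delta/\rho).
\]
\end{theorem}
\noindent{\it Proof:}
Fix $q=2^m>|\calT|$. Put $h=gC$ and $\ell=\lfloor(g+1)C\delta/\rho\rfloor+1$, where the integer $g$ is large enough that $\ell\leq h$. Let $M$ be the largest integer with $mg(h+M)\leq(1-H(\rho))n$, and let $n$ be large enough that $M\geq h$. By the classical GV bound, there is an inner code of length $n$ and distance at least $\rho n$ that encodes $g$ {\it subpackets}, each in $\F_q^{h+M}$. Regard each edge as $g$ parallel subedges. Fix a linear network code over $\F_q$ on the subedges whose transfer matrix has rank $h$ at every sink~\cite{JSC}.

There are $q^{M(h-\ell+1)}$ matrices $G\in\F_q^{h\times M}$ whose pairwise differences have rank at least $\ell$~\cite{Gabidulin}. These are the messages, and the source feeds the rows of $X=[I\ \ G]$ into the network code. In the subspace metric $d_S(U,V)=\dim(U+V)-\dim(U\cap V)$, the row spaces of distinct $X$ are at distance at least $2\ell$~\cite{SKK}.

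The tail of each edge encodes its $g$ subpackets with the inner code. The head finds a nearest codeword, say at distance $u$ from the received packet. It replaces the first $\mu=\min\{g,\lfloor2gu/(\rho n)\rfloor\}$ decoded subpackets by zero and keeps the others. Let $\nu$ be the number of wrong subpackets that it keeps, and let $z$ be the number of flips on the edge. We claim that
\begin{equation}\label{eq:link}
\mu+2\nu\leq2(g+1)z/(\rho n).
\end{equation}
If the codeword is correct, then $\nu=0$ and $u=z$, so~\eqref{eq:link} holds. Otherwise $z\geq\max\{u,\rho n-u\}\geq\rho n/2$ and $\mu+2\nu\leq2g-\mu$. If $\mu=g$, this is at most $2gz/(\rho n)$. If $\mu<g$, it is at most $2g(\rho n-u)/(\rho n)+1$, which again gives~\eqref{eq:link}.

Let $\bar\mu$ and $\bar\nu$ be the sums of $\mu$ and $\nu$ over all edges. By~\eqref{eq:link}, $\bar\mu+2\bar\nu<\ell$. A sink obtains $Y=TX+Z$, where $\rank Z\leq\bar\nu$ and $T$ is its transfer matrix with the zeroed subedges deleted. Deleting one subedge changes the transfer matrix by a matrix of rank at most one, so $\rank T\geq h-\bar\mu$. Thus the row space of $TX$ is within distance $\bar\mu$ of that of $X$, and within distance $2\bar\nu$ of that of $Y$. The sink therefore recovers $X$ by minimum distance decoding.

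As $n\to\infty$, the rate $mM(h-\ell+1)/(Cn)$ tends to at least $(1-H(\rho))(1-(1+1/g)\delta/\rho)$. Finally let $g\to\infty$.
\hfill$\Box$

\medskip
{\it Note:} Optimizing over $\rho$ gives the Zyablov rate. No positive rate can be guaranteed on all networks for $\delta\geq1/2$. Indeed, if a sink has exactly $C$ incoming edges, then its noiseless inputs form a binary code of length $Cn$ and distance greater than $2\tau$, to which the Plotkin bound applies.

\subsection{Scale of Parameters}\label{sec:scale}
The gap between the two capacities can be almost the whole min-cut.

\begin{claim}
At noise level $\delta=2/\Lambda$ we have $\Rlin(\calG_\Lambda,\delta)=0$ for every $\Lambda\geq9$, whereas $R(\calG_\Lambda,\delta)\to1$ as $\Lambda\to\infty$.
\end{claim}
\noindent{\it Proof:}
Since $2/\Lambda>1/(\Lambda-3)$, Theorem~\ref{thm:upper} allows only one message once $n$ is large. For the second statement take $\rho=\sqrt\delta$ in Theorem~\ref{thm:nonlinear}.
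\hfill$\Box$

\medskip
The networks that exhibit this gap are very large. Although only $2^{\Lambda+O(\log\Lambda)}C$ edges are upstream of each sink, the min-cut, the number of sinks and the total number of edges $E_{\mathrm{tot}}$ are all doubly exponential in $\Lambda$. Theorem~\ref{thm:main} is sharp in terms of $E/C$. In terms of $E_{\mathrm{tot}}$, our bounds only place the worst-case noise threshold of linear codes between the orders $1/\log E_{\mathrm{tot}}$ and $1/\log\log E_{\mathrm{tot}}$.

\section{Conclusion}
Among networks with a given large ratio $E/C$, the GV-type rate of Wang, Jaggi and Li is asymptotically the best that linear internal nodes can guarantee against worst-case bit-flips. The noise level up to which a positive rate can be guaranteed is $(1+o(1))/\log(E/C)$ for linear nodes and $1/2$ for arbitrary nodes. We have not determined the linear threshold for a fixed min-cut or a fixed total number of edges. Nor do we know whether nonlinear nodes can achieve the classical GV rate $1-H(\delta)$ on every network.

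\end{document}
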